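# Complete Block Group Sequential Crossover Trials with Known Variance: Dispensing with Period Balance Costs at Most Two Patients per Stage

Claude

*Autonomous unpublished manuscript*

**Running Head:** Sequential Crossover Trials without Period Balance.

**Abstract:** Grayling, Wason and Mander (2017) proposed group sequential crossover designs with strong control of the familywise error rate. With $D$ treatments, period balance forces their group size to be a multiple of $\operatorname{lcm}(2,\dots,D)$, which grows exponentially in $D$. Here, we determine the cost of removing this restriction, retaining complete block sequences, normal responses, known within patient variance and no carryover. Suppose their formulae call for an integer number $m\ge2$ of patients per stage. For any numbers of treatments and stages, $m+2$ patients give every treatment exactly the intended stopping and rejection probabilities, with no larger familywise error rate. With $m+4$ patients, the joint distribution of all decisions can be reproduced. Neither constant can be lowered for large $D$, by any analysis, if efficacy stopping is allowed at the first stage. The first result rests on a variance bound for unbalanced allocations, which holds for every number of treatments and is asymptotically sharp. Finally, using the published figures for the TOMADO trial, we raise the saving in expected observations under the global null hypothesis from 33% to over 37%.

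## 1. INTRODUCTION

A multi-arm trial can save resources by dropping treatments at interim analyses. For parallel groups, Magirr et al. (2012) showed that boundaries calibrated under the global null hypothesis control the familywise error rate strongly. Grayling et al. (2017) carried this over to crossover trials. They showed that, for complete block sequences balanced for period, dropping a treatment does not change the covariance of the remaining estimates.

Balance must be available however many treatments remain, so their fixed group size is a multiple of $\Lambda_D=\operatorname{lcm}(2,\dots,D)$. This is 12 for four treatments, 60 for five, 420 for seven and 2520 for nine. In general $\log\Lambda_D\sim D$, by the prime number theorem. Even in their four-treatment example, rounding takes one design from a target power of 80% to 90%. Letting the group size vary between stages helps, but balance can then still cost $D-1$ patients in a stage.

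Unbalanced allocations can be studied through graphs. Variances in a block design are effective resistances, and its determinant criterion counts spanning trees (Bailey and Cameron, 2013). In a large random $n$-regular graph, the *average* resistance approaches $2(n-1)/\{n(n-2)\}$; see Johnson and Walters (2022). A sequential trial needs more than this: a bound for *every* pair of treatments, at *every* size through which the trial may pass.

We prove that any connected allocation which locally maximises the determinant obeys that bound, with no error term. Using a determinant to control a largest variance goes back to Kiefer and Wolfowitz (1960), and exchange arguments to Fedorov (1972). A recent preprint (arXiv:2612.25831) uses single edge replacements to bound the resistances of edges in graphs with the most spanning trees. Our argument instead averages over interchanges that preserve all degrees.

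We use this bound to show that, in the known variance model of Grayling et al. (2017), two extra patients per stage preserve each treatment's operating characteristics along with strong error control. The Ramanujan graphs of Marcus et al. (2018) then show that four preserve the whole joint distribution of decisions. Both numbers are necessary when there are sufficiently many treatments and first-stage efficacy stopping is allowed. We close by revisiting the TOMADO trial (Quinnell et al., 2014).

## 2. METHODS

### 2.1. Notation, Hypotheses and Analysis

There are $D\ge2$ treatments, $d=0,\dots,D-1$, with control $d=0$, and at most $L$ stages. Each stage recruits $n$ new patients. If $r$ treatments remain, including the control, every patient receives each of them once over periods $1,\dots,r$. The response of patient $i$ to treatment $d$ in period $j$ is
$$
y_{ij}=\mu_0+\pi_j+\tau_d+s_i+\epsilon_{ij},\qquad \pi_1=\tau_0=0. \tag{2.1}
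$$
The $s_i\sim N(0,\sigma_b^2)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$ are independent, and $\sigma^2$ is known. We test $H_{0d}:\tau_d\le0$ for $d=1,\dots,D-1$.

Fix boundaries $f_l\le e_l$, with $f_L=e_L$. Given stagewise scores $W_{dl}$, put
$$
Z_{dl}=l^{-1/2}(W_{d1}+\dots+W_{dl}).
$$
Treatment $d$ leaves the trial at the first analysis $\omega_d=l$ with $Z_{dl}<f_l$ or $Z_{dl}\ge e_l$. In the latter case $H_{0d}$ is rejected and $\psi_d=1$. Otherwise $\psi_d=0$.

For real $m>0$, the **benchmark of size $m$** applies this rule to normal scores $W^*_{dl}$ that are independent across stages. They have unit variances, correlation $1/2$ within a stage, and means
$$
\theta_d=\tau_d(m/2)^{1/2}/\sigma .
$$
When $\Lambda_D$ divides $m$, this is the distribution of the design of Grayling et al. (2017) with group size $m$ (see their Appendix A). For other $m$, it is what their formulae describe before rounding.

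A **procedure with group size $n$** fixes its $n$ first-stage sequences in advance. It may choose later sequences, and make its decisions, by any rule based on the accumulated data, with randomisation allowed. We say that it

- **matches** the benchmark if each pair $(\omega_d,\psi_d)$ has its benchmark distribution, and the familywise error rate is at most that of the benchmark;
- **reproduces** the benchmark if the pairs $(\omega_d,\psi_d)$ jointly have their benchmark distribution.

These properties must hold for all values of $\mu_0$, $\boldsymbol\pi$ and $\boldsymbol\tau$.

The **allocation** in a stage is the $r\times r$ matrix $A$ whose entry $A_{dj}$ counts the patients given treatment $d$ in period $j$. Its rows and columns sum to $n$. Conversely, by König's theorem, every such non-negative integer matrix is a sum of $n$ permutation matrices, and so arises from $n$ complete block sequences.

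Write $I$ for the identity matrix, $J$ for the matrix of ones and $u_d$ for a coordinate vector. A **contrast** is a vector whose entries sum to zero. Let $\lambda$ be the largest singular value of $A$ on contrasts, and call $A$ **connected** if $\lambda<n$. With $+$ denoting the Moore–Penrose inverse, set
$$
C=nI-AA^{\mathrm T}/n,\qquad V_{dd'}=(u_d-u_{d'})^{\mathrm T}C^+(u_d-u_{d'}).
$$

For connected $A$ and $n\ge3$, Appendix A verifies two standard facts about a single stage. First, the least squares estimates satisfy $\operatorname{var}(\hat\tau_d-\hat\tau_{d'})=\sigma^2V_{dd'}$, where $\hat\tau_0=0$. Second, the data supply residual contrasts $\xi_1,\dots,\xi_{r-1}$ that are independent $N(0,\sigma^2)$ and independent of these estimates.

Our procedures form an estimate $U_{dl}$ of $\tau_d$ from stage $l$ alone. The score $W_{dl}$ is $U_{dl}$ divided by its standard deviation given the earlier stages. This is the inverse normal combination of Lehmacher and Wassmer (1999).

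### 2.2. Familywise Error Rate Control

We first bound the variances. The **determinant** of an allocation will mean the product of the $r-1$ eigenvalues of $C$ on contrasts. An **interchange** subtracts one from two positive entries $A_{dj}$ and $A_{d'j'}$, with $d\ne d'$ and $j\ne j'$, and adds one to $A_{dj'}$ and $A_{d'j}$.

**Theorem 2.1.** *Let $n\ge3$ and*
$$
V^*=\frac{2(n-1)}{n(n-2)}.
$$

1. *For every $r\ge2$, a connected allocation whose determinant cannot be increased by an interchange satisfies $2/n\le V_{dd'}\le V^*$ for all $d\ne d'$.*
2. *For every $\varepsilon>0$ and all sufficiently large $r$, every connected allocation has $\max_dV_{0d}>V^*-\varepsilon$. If $r>12n^2$, every connected allocation has $\max_dV_{0d}>2/(n-1)$.*

*Proof.* See Appendix C. ∎

An allocation as in part 1 always exists. Start from $(n-1)I$ plus a cyclic shift matrix, and make improving interchanges until none is left.

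The covariance of the scores may now depend on which treatments were dropped. The next result shows that one-sided bounds on it are enough.

**Theorem 2.2.** *Let $0\le\rho<1$. Suppose that, given the earlier stages, the estimates $U_{dl}$ of the remaining treatments are jointly normal and unbiased, with positive variances at most $2\sigma^2/m$ and correlations at least $\rho$. Compare the procedure with the benchmark of size $m$, with its correlation $1/2$ replaced by $\rho$.*

1. *At every $\boldsymbol\tau$, the familywise error rate is at most that of the benchmark, which is largest at $\boldsymbol\tau=\mathbf 0$. The power for each false hypothesis is at least that of the benchmark.*
2. *If all variances equal $2\sigma^2/m$, each $(\omega_d,\psi_d)$ has its benchmark distribution. If also all correlations equal $\rho$, the joint distributions agree.*

*Proof.* Let $h(w_1,\dots,w_L)$ be 1 if the scores $w_1,\dots,w_L$ do not lead to rejection, and 0 otherwise. If a path is rejected at analysis $l$, a higher path cannot stop for futility before $l$, and is rejected by $l$. Thus $h$ is non-increasing in each argument.

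Take benchmark scores independent of the trial. Set the trial's scores for dropped treatments to zero, which affects no decision. For $l=0,\dots,L$, define
$$
p_l=E\prod_{d\ge1:\,\tau_d\le0}h(W_{d1},\dots,W_{dl},W^*_{d,l+1},\dots,W^*_{dL}).
$$
The two familywise error rates are $1-p_L$ and $1-p_0$.

To compare $p_l$ with $p_{l-1}$, condition on the trial before stage $l$ and on the benchmark scores after stage $l$. Factors for treatments already dropped are the same constants in both expressions. Every other factor is the indicator that its $l$th score lies in a lower half-line, possibly empty or the whole line.

For $\tau_d\le0$, the conditional mean of $W_{dl}$ is at most $\theta_d$. Moreover, increasing the correlations of a normal vector with fixed marginals cannot decrease the probability of a lower orthant (Slepian, 1962). Hence $p_l\ge p_{l-1}$, and so $p_L\ge p_0$.

Raising every non-positive $\theta_d$ to zero can only decrease $p_0$. So can including further factors, with mean zero scores, for the other treatments. The benchmark error rate is therefore largest at $\mathbf 0$.

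For the power, repeat the comparison with the single factor for a treatment having $\tau_d>0$. Its conditional means are at least $\theta_d$, so the inequalities reverse. For part 2, replace the product by any function of one treatment's outcome, or of all outcomes. The relevant conditional distributions now coincide, so each step is an equality. ∎

Ordinary least squares can already be used. For the allocations of Theorem 2.1(1),
$$
\operatorname{corr}(\hat\tau_d,\hat\tau_{d'})
=\frac{V_{0d}+V_{0d'}-V_{dd'}}{2(V_{0d}V_{0d'})^{1/2}}
\ge1-\frac{nV^*}{4}=\frac12-\frac1{2(n-2)} .
$$
Boundaries calibrated at this slightly smaller correlation therefore give strong control. The power is at least that of the benchmark of size $n(n-2)/(n-1)$ with those boundaries.

### 2.3. Design Characteristics

To keep the original boundaries, we add residual contrasts to the estimates. Adding independent noise is the usual device for comparing normal experiments (Hansen and Torgersen, 1974). Here it gives linear unbiased estimates whose weights can be specified in advance.

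**Matching.** For a connected allocation, let $a=\min_{d\ne0}V_{0d}$ and $b=\max_{d\ne d'}V_{dd'}$. Suppose that
$$
2/m\ge(4b-a)/3. \tag{2.2}
$$
Use the same residual for every treatment:
$$
U_d=\hat\tau_d+c_d\xi_1,\qquad c_d=(2/m-V_{0d})^{1/2}.
$$
Each $U_d$ has variance $2\sigma^2/m$. With $t=2/m-b$, condition (2.2) says $b-a\le3t$. Thus every $c_d$ lies in $[t^{1/2},2t^{1/2}]$, and
$$
\operatorname{var}(U_d-U_{d'})=\sigma^2\{V_{dd'}+(c_d-c_{d'})^2\}\le\sigma^2(b+t)=2\sigma^2/m.
$$
All correlations are therefore at least $1/2$. By Theorem 2.2, allocations satisfying (2.2) for each $r=2,\dots,D$ match the benchmark.

**Reproducing.** Suppose instead that
$$
m\le n-\lambda^2/n. \tag{2.3}
$$
Then $x^{\mathrm T}C^+x\le\|x\|^2/m$ for every contrast $x$. Equivalently, the matrix $\Gamma=(I+J)/m-\operatorname{cov}(\hat{\boldsymbol\tau})/\sigma^2$, of order $r-1$, is positive semidefinite. The estimates
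$$
\boldsymbol U=\hat{\boldsymbol\tau}+\Gamma^{1/2}\boldsymbol\xi
$$
have covariance $\sigma^2(I+J)/m$. By Theorem 2.2, allocations satisfying (2.3) for each $r=2,\dots,D$ reproduce the benchmark.

**Theorem 2.3.** *Under model (2.1), let $n\ge3$ and $m>0$.*

1. *For every $D$, $L$ and set of boundaries, group size $n$ can match the benchmark of size $m$ if $m\le3n(n-2)/(3n-2)$. It can reproduce the benchmark if $m\le(n-2)^2/n$.*
2. *Matching is also possible if $D\le n$ and $m\le n-1/2$. For every $D$, it is possible if $m\le n-1-\eta_n$, where $\eta_n$ depends only on $n$ and tends to zero.*
3. *If $m>n(n-2)/(n-1)$ and $D$ is sufficiently large in terms of $n$ and $m$, no procedure with group size $n$ matches any benchmark of size $m$ with finite $e_1$. The same holds for reproducing if $m>(n-2)^2/n$.*

**Corollary 2.4.** *Let $m\ge2$ be an integer. Group size $m+2$ can match, and group size $m+4$ can reproduce, every benchmark of size $m$. Group size $m+1$ can match it when $D\le m+1$.*

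*If $e_1$ is finite, no group size below $m+2$ can match it when $D>12(m+1)^2$, and none below $m+4$ can reproduce it when $D$ is sufficiently large.*

*Proofs.* See Appendix C. ∎

Write $N$ and $O$ for the total numbers of patients and observations. A reproducing procedure has $E(N\mid\boldsymbol\tau)$ and $E(O\mid\boldsymbol\tau)$ equal to $n/m$ times their benchmark values. A matching procedure preserves each treatment's power and expected number of stages. It may alter joint quantities, such as the expected length of the trial.

## 3. EXAMPLE: TOMADO

Grayling et al. (2017) redesigned TOMADO with $D=4$, $L=3$ and $\sigma^2=6.51$. They required a familywise error rate of 0.05, and power 0.8 for $H_{01}$ at $\tau_1=1.11$. They considered four sets of boundaries, indexed by a shape parameter $\Delta$. We retain these boundaries.

Use the rows of Latin squares in rotation, with a cyclically generated Williams square for $r=4$. By Appendix A, $\lambda\le1$ unless $r=4$ and $n\equiv2\pmod4$. In that case the two surplus rows differ by a 4-cycle, so $\lambda=|1+\mathrm i|=\sqrt2$. Hence any $n\ge3$ reproduces the benchmark of size $n-2/n$.

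The benchmark power depends on three independent $N(\theta_1,1)$ scores. By inequality (A.3) below, reducing the size from $m_0$ to $m$ lowers the probit of the power by at most
$$
1.11\,(3/13.02)^{1/2}\,(m_0^{1/2}-m^{1/2}).
$$
Applying this to the lower rounding limit of each published power gives a value of $m$ that guarantees power 0.8. The results are in Table 1.

**Table 1.** Performance with and without period balance. All entries derive from Table 1 of Grayling et al. (2017), and the expectations inherit its rounding.

| | $\Delta=-0.25$ | $\Delta=0$ | $\Delta=0.25$ | $\Delta=0.5$ |
|---|---:|---:|---:|---:|
| Published $n$ | 36 | 36 | 48 | 48 |
| Published power, at least | 0.845 | 0.825 | 0.895 | 0.825 |
| Sufficient $m$ | 32.20 | 33.94 | 37.89 | 45.62 |
| New $n$ | 33 | 34 | 38 | 46 |
| Published $E(N\mid\mathbf 0)$ | 76.8 | 70.0 | 82.6 | 69.6 |
| New $E(N\mid\mathbf 0)$ | 70.4 | 66.1 | 65.4 | 66.7 |
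| Published $E(O\mid\mathbf 0)$ | 269.3 | 240.3 | 283.1 | 244.5 |
| New $E(O\mid\mathbf 0)$ | 246.9 | 227.0 | 224.1 | 234.3 |

The single-stage trial takes 360 observations. The best expected saving under the global null hypothesis thus rises from 33% to over 37%. It now comes from $\Delta=0.25$, which rounding had made the most expensive of the four designs.

## 4. DISCUSSION

In the model considered, the exponential divisibility requirement can be replaced by a small additive cost. For an integer target $m\ge2$, the worst case cost is exactly two patients per stage for matching and four for reproducing. The lower bounds need many more treatments than patients. In the usual situation $D\le m+1$, one extra patient and the rows of Latin squares are enough for matching.

For real $m$, the threshold for reproducing at all $D$ is exactly $(n-2)^2/n$. The threshold for matching is $n-1+o(1)$. For fixed $n$ we have located it only within an interval of length less than $1/3$.

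These gains depend on changing the analysis. Appendix B shows that requiring the pooled maximum likelihood estimates to keep their exact covariance still forces exponential group sizes. Investigators who prefer not to add residuals can use stagewise least squares, with the recalibration in Section 2.2.

Since each stage is analysed separately, our constructions allow period effects to differ between stages, and they do not require $\sigma_b^2$. They do require known $\sigma^2$, complete follow-up and no carryover. The lower bounds concern complete block sequences, and do not cover designs that repeat the control within a patient.

## APPENDIX A: FURTHER TECHNICAL DETAILS

**Estimation within a stage.** Let $Y$ be the $nr$ responses, and let $X_T$ and $X_P$ be the treatment and period indicator matrices. Then $X_T^{\mathrm T}X_T=X_P^{\mathrm T}X_P=nI$ and $X_T^{\mathrm T}X_P=A$. For a contrast $x$, put
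$$
w_x=X_Tx-X_PA^{\mathrm T}x/n .
$$
As $A^{\mathrm T}x$ is also a contrast, $w_x$ sums to zero within each patient. Further,
$$
X_P^{\mathrm T}w_x=0,\qquad X_T^{\mathrm T}w_x=Cx,\qquad\|w_x\|^2=x^{\mathrm T}Cx. \tag{A.1}
$$
For connected $A$, the least squares estimate of $\sum_dx_d\tau_d$ is therefore $w_{C^+x}^{\mathrm T}Y$, with variance $\sigma^2x^{\mathrm T}C^+x$.

The vectors orthogonal to all patient, treatment and period indicators form a space of dimension $(n-2)(r-1)$. For $n\ge3$, choose $r-1$ orthonormal vectors in it. Their inner products with $Y$ are the required residual contrasts.

**Variance bounds.** Let $\lambda_1,\dots,\lambda_{r-1}$ be the singular values of a connected $A$ on contrasts. The corresponding eigenvalues of $C^+$ are $1/n+\lambda_i^2/\{n(n^2-\lambda_i^2)\}$. With $Q_{dd'}=\|A^{\mathrm T}(u_d-u_{d'})\|^2$, this gives, for $d\ne d'$,
$$
\frac2n+\frac{Q_{dd'}}{n^3}\le V_{dd'}\le\frac2n+\frac{Q_{dd'}}{n(n^2-\lambda^2)}. \tag{A.2}
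$$

**Latin squares in rotation.** Write $n=qr+s$ with $0\le s<r$. Using the rows of Latin squares in turn gives $A=qJ+B$, where $B$ is a zero-one matrix with row and column sums $s$. On contrasts, $A$ acts both as $B$ and as $-(J-B)$. Thus $\lambda\le k$ and $Q_{dd'}\le2k$, where $k=\min(s,r-s)$.

If $r\le n$, then $n\ge r+s\ge3k$. So (A.2) gives $a\ge2/n$ and $b\le2/n+3/(4n^2)$, whence
$$
\frac{4b-a}{3}\le\frac2n+\frac1{n^2}\le\frac{2}{n-1/2}.
$$
Condition (2.2) therefore holds for all $m\le n-1/2$.

**A testing inequality.** Let $P_0$ and $P_1$ be normal distributions with a common covariance, whose means are at Mahalanobis distance $\gamma$. For any event $F$ with $0<P_0(F)<1$, possibly involving independent randomisation, the Neyman–Pearson lemma gives
$$
\bigl|\Phi^{-1}\{P_1(F)\}-\Phi^{-1}\{P_0(F)\}\bigr|\le\gamma. \tag{A.3}
$$

## APPENDIX B: MAXIMUM LIKELIHOOD ANALYSIS

Here $L\ge2$, the group size is fixed, and any set of experimental treatments may continue. The allocation is determined by the remaining set. As in Grayling et al. (2017), covariances are computed with the realised design treated as fixed.

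**Theorem B.1.**

1. *In model (2.1), suppose the maximum likelihood estimates for the remaining treatments always have variance $2\sigma^2/(ln)$ at analysis $l$. Then $\Lambda_D$ divides $n$.*
2. *Give each stage its own intercept and period effects. Require only that those estimates always have covariance $\sigma^2(I+J)/(lm)$, for some fixed $m>0$. Then the smallest feasible $n$ lies between $\Lambda_D^{1/2}$ and $2D^{\sqrt D+3/2}\Lambda_D^{1/2}$, and so equals $\exp\{(1/2+o(1))D\}$.*

*Proof.* 1. A linear unbiased estimate of $\tau_d$ has coefficients summing to 1 over the $ln$ observations on $d$, and to $-1$ over those on the control. By the Cauchy–Schwarz inequality its variance is at least $2\sigma^2/(ln)$, with equality only for the difference of the two raw means. That difference is unbiased only if $d$ and the control have appeared equally often in each period. Applying this for $l=1,2$ and subtracting shows that all rows of the second-stage allocation are equal. Hence each $r=2,\dots,D$ divides $n$.

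2\. In this model the matrices $C$, padded with zeros, add over stages. Let $P_T$ be the projection onto contrasts supported on a set $T$ of treatments. The first analysis forces $C=m(I-J/D)$ in stage one. If $T$ remains in stage two, with matrix $C'$, the total information acts on contrasts on $T$ as $mI+C'$. This forces $C'=mP_T$. Conversely, $C=mP_T$ at every stage gives the required covariance, because the remaining sets are nested.

An off-diagonal entry of $C=mP_T$ gives $mn=r(AA^{\mathrm T})_{dd'}$. So $mn$ is a positive multiple of $\Lambda_D$. Since $m\le n$, we have $n^2\ge\Lambda_D$.

For the construction, write $\Lambda_D=gp_1p_2$, where $g\le D^{\sqrt D}$ contains the powers of the primes up to $\sqrt D$. Assign each larger prime in turn to the smaller of two products, and label these so that $p_1\le p_2\le Dp_1$. Every $r\le D$ has at most one prime factor above $\sqrt D$, counted with multiplicity, and so divides $gp_1$ or $gp_2$.

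Let $n_2=2Dgp_2$, and let $n_1$ be the largest multiple of $2gp_1$ not exceeding $n_2$. Put $n=(n_1+n_2)/2$ and $k=(n_2-n_1)/2$, so that $0\le k\le n_2/(2D)$. Take
$$
A=(n_1/r)J+kI\quad\text{if }r\mid n_1,\qquad A=(n_2/r)J-kI\quad\text{otherwise}.
$$
These are allocations, and each has $C=(n-k^2/n)(I-J/r)$. Finally, $n\le n_2$ and $p_2\le(D\Lambda_D)^{1/2}$. ∎

## APPENDIX C: TECHNICAL PROOFS

**Proof of Theorem 2.1.** 1. The lower bound follows from (A.2). For the upper bound, form the bipartite multigraph with $A_{dj}$ edges between treatment $d$ and period $j$. Its Laplacian is
$$
\mathcal L=\begin{pmatrix}nI&-A\\-A^{\mathrm T}&nI\end{pmatrix}.
$$
On contrasts in $\mathbb R^{2r}$, its eigenvalues are $2n$ and the $n\pm\lambda_i$. Their product is a fixed multiple of the determinant of the allocation.

For vertices $v,v'$, let $R_{vv'}=(u_v-u_{v'})^{\mathrm T}\mathcal L^+(u_v-u_{v'})$. Eliminating the period coordinates shows that $R_{dd'}=V_{dd'}$. Let $R$ be the largest of these quantities over pairs of treatments and pairs of periods. Transposing $A$ preserves the hypothesis, so we may assume that $R$ is attained at treatments $d\ne d'$. It suffices to prove $R\le V^*$.

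Put $x=u_d-u_{d'}$ and $\phi=\mathcal L^+x$. Take periods $j,j'$ with $A_{dj}>0$ and $A_{d'j'}>0$, and put $z=u_j-u_{j'}$. The corresponding interchange replaces $\mathcal L$ by $\mathcal L+xz^{\mathrm T}+zx^{\mathrm T}$. By the matrix determinant lemma, it multiplies the determinant by
$$
(1+z^{\mathrm T}\mathcal L^+x)^2-(x^{\mathrm T}\mathcal L^+x)(z^{\mathrm T}\mathcal L^+z)
=(1+\phi_j-\phi_{j'})^2-R\,R_{jj'} .
$$
This factor is at most one, so
$$
(1+\phi_j-\phi_{j'})^2\le1+R^2. \tag{C.1}
$$
Inequality (C.1) also holds trivially when $j=j'$.

Now choose $j$ and $j'$ independently, with probabilities $A_{dj}/n$ and $A_{d'j'}/n$. Rows $d$ and $d'$ of $\mathcal L\phi=x$ give
$$
E\phi_j=\phi_d-1/n,\qquad E\phi_{j'}=\phi_{d'}+1/n.
$$
Since $\phi_d-\phi_{d'}=R$, Jensen's inequality applied to (C.1) yields
$$
(1+R-2/n)^2\le1+R^2 .
$$
The terms in $R^2$ cancel. As $n\ge3$, we obtain
$$
R\le\frac{1-(1-2/n)^2}{2(1-2/n)}=V^*.
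$$

2\. Let $G=C^+$ and $M=AA^{\mathrm T}/n^2$. Then
$$
nG=\sum_{k\ge0}(M^k-J/r), \tag{C.2}
$$
and every term is positive semidefinite. The rows of $G$ sum to zero, so $\sum_dV_{0d}=rG_{00}+\operatorname{tr}G$. Thus
$$
\max_dV_{0d}\ge\frac{2r}{r-1}\min_dG_{dd}. \tag{C.3}
$$

Let $t_k$ count the closed walks of length $2k$ from the root of the infinite $n$-regular tree. This tree covers our multigraph, and distinct closed walks from the root project to distinct closed walks. Hence $(M^k)_{dd}\ge t_k/n^{2k}$. With $S_K=\sum_{k=0}^Kt_k/n^{2k}$, equations (C.2) and (C.3) give
$$
\max_dV_{0d}\ge\frac2n\cdot\frac{rS_K-K-1}{r-1}. \tag{C.4}
$$
Simple random walk on the tree returns to its root with probability $1/(n-1)$. Therefore $S_K\to(n-1)/(n-2)$, the expected number of visits to the root. Choosing $K$ large, and then $r$ large, proves the first assertion.

For the second, $t_0=1$, $t_1=n$ and $t_2=n(2n-1)$. Thus, for $n\ge3$,
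$$
S_2-\frac n{n-1}=\frac{n^2-3n+1}{n^3(n-1)}\ge\frac1{6n^2}.
$$
With $K=2$, the last fraction in (C.4) exceeds $S_2-2/(r-1)$. This is at least $n/(n-1)$ when $r>12n^2$. ∎

The next lemma turns such bounds into restrictions on arbitrary procedures.

**Lemma C.1.** *Let $e_1$ be finite, and let $A$ be the first-stage allocation of a procedure. If the procedure matches the benchmark of size $m$, then $A$ is connected and $V_{0d}\le2/m$ for all $d$. If it reproduces the benchmark, then $m\le n-\lambda^2/n$.*

*Proof.* Fix a contrast $x\in\mathbb R^D$. For $t\ge0$, let $P_t$ be the first-stage distribution with mean $tw_x$. It belongs to model (2.1), with $\tau_d=t(x_d-x_0)$ and suitable $\mu_0$ and $\boldsymbol\pi$. Since $w_x$ sums to zero within patients, (A.1) shows that its Mahalanobis distance from $P_0$ is $t(x^{\mathrm T}Cx)^{1/2}/\sigma$.

Under matching, $H_{0d}$ is rejected at the first analysis with probability $\Phi(\theta_d-e_1)$. So (A.3) gives
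$$
m(x_d-x_0)^2/2\le x^{\mathrm T}Cx
$$
for all $d$ and all contrasts $x$. Thus $C$ is positive definite on contrasts. Taking $x=C^+(u_d-u_0)$ gives $V_{0d}\le2/m$.

Under reproduction, take $\|x\|=1$. Let $F$ be the event that the hypotheses rejected at the first analysis are exactly those with $x_d<0$. Its benchmark probability under the global null hypothesis lies in $(0,1)$.

Represent the first benchmark scores as $(X_d-X_0)/\sqrt2$, with $X\sim N(tm^{1/2}x/\sigma,I)$. On $F$,
$$
x^{\mathrm T}X=\sum_{d\ge1}x_d(X_d-X_0)\le\sqrt2\,e_1\sum_{d\ge1}x_d=-\sqrt2\,e_1x_0 .
$$
Hence $\Phi^{-1}\{P_t(F)\}\le-\sqrt2\,e_1x_0-tm^{1/2}/\sigma$. Letting $t\to\infty$ in (A.3) gives $m\le x^{\mathrm T}Cx$. Minimising over unit contrasts completes the proof. ∎

**Lemma C.2.** *As $n\to\infty$, uniformly in $r>n$, there are connected allocations for which the quantities $a$ and $b$ in (2.2) both equal $2/n+\{2+o(1)\}/n^2$.*

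*Proof.* First let $n<r\le n^3$. Label treatments and periods modulo $r$. Give patient $i$ treatment $d$ in period $d+B_i$, where the $B_i$ are independent and uniform. The singular values on contrasts are the moduli of $\sum_i\exp(2\pi\mathrm i\,kB_i/r)$, for $k=1,\dots,r-1$. Hoeffding's inequality and a union bound give $\lambda^2\le2n\log^2n$ with probability tending to one.

Put $K=\lceil\log n\rceil$. The probability that some value occurs more than $K$ times among the $B_i$ is at most $n/K!\to0$. For $d\ne d'$, the process
$$
\Bigl\|\sum_{i\le k}(u_{d+B_i}-u_{d'+B_i})\Bigr\|^2-2k,\qquad k=0,\dots,n,
$$
is a martingale ending at $Q_{dd'}-2n$. Stop it when some value has occurred more than $K$ times. Its increments are then at most $4K$ in absolute value. By Azuma's inequality, its final absolute value exceeds $n^{1/2}K^2$ with probability at most $2\exp(-K^2/32)$.

There are at most $n^6$ pairs. So some allocation has $\lambda=o(n)$ and $Q_{dd'}=2n+o(n)$ for every pair. Now apply (A.2).

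Next let $r>n^3$. Take an allocation from Theorem 2.1(1), and assign to the control a row minimising $G_{dd}$. Then $b\le V^*$, and (C.3) gives
$$
nG_{00}\le nV^*/2=1+1/n+2/n^2+O(n^{-3}).
$$
The integers $\kappa_d=(AA^{\mathrm T})_{0d}$ are non-negative and sum to $n^2$, with $\kappa_0\ge n$. Hence, for any $d\ne0$,
$$
n^4(M^2)_{00}=\sum_{d'}\kappa_{d'}^2\ge n^2+n(n-1)+\kappa_d(\kappa_d-1).
$$
By (C.2), $nG_{00}\ge1+1/n+(M^2)_{00}-3/r$. Together these inequalities give $\kappa_d(\kappa_d-1)=O(n)$. Therefore $Q_{0d}\ge2n-2\kappa_d\ge2n-O(n^{1/2})$, and (A.2) supplies the required lower bound on $a$. ∎

**Proof of Theorem 2.3.** 1. Theorem 2.1(1) gives, for every $r$,
$$
\frac{4b-a}3\le\frac{4V^*-2/n}{3}=\frac{2(3n-2)}{3n(n-2)},
$$
so (2.2) holds in the stated range.

For reproduction, we use Theorem 1.1 of Marcus et al. (2018). For every $n\ge3$ and every order $r$, it provides a sum of $n$ permutation matrices with $\lambda\le2(n-1)^{1/2}$. For this allocation $n-\lambda^2/n\ge(n-2)^2/n$, so (2.3) holds.

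2\. For $r\le n$, Appendix A verifies (2.2) whenever $m\le n-1/2$. For $r>n$, Lemma C.2 verifies it whenever $m\le n-1-\eta_n$, for a suitable non-negative sequence $\eta_n\to0$.

3\. If $m>n(n-2)/(n-1)$, then $2/m<V^*$. Theorem 2.1(2) and Lemma C.1 rule out matching for large $D$.

For reproduction, we need the Alon–Boppana bound (Nilli, 1991), which follows here from the walk counts above. Every connected first-stage allocation satisfies
$$
Dt_k\le\operatorname{tr}\{(AA^{\mathrm T})^k\}\le n^{2k}+D\lambda^{2k}.
$$
Counting walks by their successive distances from the root gives $t_k\ge(k+1)^{-1}\binom{2k}k(n-1)^k$. Taking $k$ large, and then $D$ large, yields $\lambda^2\ge4(n-1)-o(1)$ uniformly over connected allocations. Lemma C.1 therefore requires $m\le(n-2)^2/n+o(1)$ as $D\to\infty$. ∎

**Proof of Corollary 2.4.** Sufficiency follows from Theorem 2.3(1) and (2), using $3n(n-2)/(3n-2)>n-2$ and $(n-2)^2/n>n-4$.

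A procedure may ignore additional patients. For necessity, it is thus enough to exclude matching with $n=m+1$ and reproduction with $n=m+3$. The first would require $\max_dV_{0d}\le2/(n-1)$ by Lemma C.1, which contradicts Theorem 2.1(2) when $D>12n^2$. The second is excluded by Theorem 2.3(3), since $(m+1)^2/(m+3)<m$ for $m\ge2$. ∎

## REFERENCES

Bailey, R. A. and Cameron, P. J. (2013). Using graphs to find the best block designs. In *Topics in Structural Graph Theory*, 282–317. Cambridge University Press.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

*Graphs with the maximum number of spanning trees are almost regular* (2026). Preprint, arXiv:2612.25831.

Grayling, M. J., Wason, J. M. S. and Mander, A. P. (2017). Group sequential crossover trial designs with strong control of the familywise error rate. arXiv:1710.03492.

Hansen, O. H. and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Annals of Statistics* 2: 367–373.

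Johnson, J. R. and Walters, M. (2022). Optimal resistor networks. arXiv:2206.08095.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12: 363–366.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55: 1286–1290.

Magirr, D., Jaki, T. and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99: 494–501.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* 47: 2488–2509. Theorem numbering as in arXiv:1505.08010.

Nilli, A. (1991). On the second eigenvalue of a graph. *Discrete Mathematics* 91: 207–210.

Quinnell, T. G. et al. (2014). A crossover randomised controlled trial of oral mandibular advancement devices for obstructive sleep apnoea-hypopnoea (TOMADO). *Thorax* 69: 938–945.

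Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41: 463–501.
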